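# Nearly Lossless Simulation Budget Allocation for Elite-Based Search with Normal Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of simulation replications when a search selects the top $m$ of $k$ candidates in every generation, and we judge an allocation by the performance of the whole search. Outputs are independent and normal. When the variance is common and the differences among candidates are small relative to the noise, every search driven by elite sets depends on its allocation, to first order, through one number. We bound the budget needed to produce that number. The rule that always simulates the design with the $m$-th best running total meets the bound with efficiency at least $1-16/k^2-o(1)$ as its expected budget per design grows, for every $m\le k/2$.

At a fixed noise level, for smooth strongly convex objectives, we combine a version of this rule with a cross-entropy mean update whose sampling radius shrinks on a prescribed schedule. The search comes asymptotically within the same factor of a local minimax bound on the product of error and exploration. The bound covers all algorithms, including those that use the raw outputs, and the variance may be unknown and design-dependent.

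For a common variance and $m/k\to\rho>0$, the largest possible gain over equal allocation in either setting tends to $\rho(1-\rho)/\phi(\Phi^{-1}(\rho))^2$, which is $\pi/2$ at $\rho=1/2$. In the same limit, OCBA-m with a fixed budget per design and a bounded number of iterations gains nothing from the replications after its first stage.

## 1. Introduction

We consider a search that simulates $k$ candidate designs in each generation, keeps $m$ of them as an elite set, and uses this set to produce the next candidates. The cross-entropy method (Rubinstein and Kroese 2004) and many evolutionary algorithms have this form. We ask how the replications should be allocated within a generation, and how much that choice can matter to the outcome of the search.

Chen, He, and Fu introduced the OCBA-m procedure for this purpose (see Chen et al. 2008). They bound the probability of correct selection, $P\{\mathrm{CS}\}$, by comparing every design with a constant $c$. The resulting allocation is $N_i\propto(\sigma_i/\delta_i)^2$, where $\delta_i$ is the sample mean of design $i$ minus $c$. Their motivating premise is that better subset selection makes the surrounding search more efficient.

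Later work has sharpened the selection step. Zhang et al. (2023) attain the sampling ratios that optimize the large-deviations rate. Goldberger and Rudi (2026) guarantee half of the best decay rate of the posterior opportunity cost. He et al. (2010) allocate so as to reduce the error in the cross-entropy weights. All of these criteria concern one generation. In evolutionary computation, Miller and Goldberg (1996) and Arnold (2002) study noise and equal resampling through the selection intensity; see also Wang and Lu (2026). Branke and Schmidt (2003, 2004) treat noise as part of the randomness of a two-design tournament, which they sample sequentially. We know of no earlier result that optimizes the performance of a complete search over all sequential allocations.

This paper does so, up to a factor $1-O(k^{-2})$, in two settings. The first allows any search driven by elite sets and any objective whose range is small relative to the noise (Theorems 1–3). The second fixes the noise and treats a cross-entropy mean update on a smooth strongly convex objective (Theorems 4 and 5). The same efficiency, a number between 0 and 1, governs both. It can be brought close to 1, so that the membership of the elite set carries nearly all the local information about differences among the designs. Equal allocation already has a positive limiting efficiency at each elite fraction. The attainable gain therefore stays bounded as the population grows with that fraction fixed.

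Several ingredients are known. Our budget bound is a sequential Cramér–Rao argument (Wolfowitz 1947). The efficiency of a single boundary crossing underlies locally most powerful sequential tests (Berk 1975) and one-bit estimation (Fellouris 2012). Rules that sample by the rank of a cumulative sum were used by Cohen and Zhao (2015) to find anomalies with known distributions and vanishing error probability. A related rule for three diffusions is due to Jacka, Warren, and Windridge (2011). What is new here is the near-losslessness of such a rule for $m$ out of $k$ nearly equal designs, together with its consequences for the search. Section 3.5 uses the stochastic approximation view of Hu, Hu, and Chang (2012) and iterate averaging (Polyak and Juditsky 1992, Dippon and Renz 1997). Its lower bound expresses a trade-off familiar from Shamir (2013).

Section 2 formulates the problem. Section 3 derives the allocation and its guarantees, Section 4 compares it with equal allocation and OCBA-m, and Section 5 concludes.

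## 2. Problem Statement

The notation for one generation is as follows:

- $X_{ij}$ = $j$-th output of design $i$, independent $N(J_i,\sigma_i^2)$;
- $c$ = a reference constant;
- $y=(J_i-c)_{i\le k}$ and $s=(\sigma_i)_{i\le k}$;
- $N_i$ = number of replications given to design $i$;
- $Z_i=\sum_{j\le N_i}(c-X_{ij})$, the running total of design $i$;
- $S$ = selected subset, of size $m$;
- $\Pi=I-\mathbf 1\mathbf 1^{\top}/k$, the centering matrix;
- $w=w_S=\Pi\mathbf 1_S$, and $v=|w|^2=m(k-m)/k$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Small means are preferred, so large totals are favorable. We take $1\le m\le k/2$. The other case follows by reversing signs and selecting the complement.

A *procedure* observes the values $X_{ij}-c$, chooses designs sequentially, and returns $S$. It may randomize and may stop at a random time, subject to some finite cap $N_{\max}$ on its replications. We require it to treat the designs symmetrically, which can always be arranged by labeling them at random.

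Let $E_0$ denote expectation when $y=0$ and all variances equal $\sigma^2$. Define the *budget*, the *selection pressure*, and the *efficiency* of a procedure by

$$
T=E_0\sum_iN_i,\qquad
\kappa=\frac{E_0\langle w,Z\rangle}{(k-1)\sigma^2},\qquad
\mathrm{eff}=\frac{k(k-1)\sigma^2\kappa^2}{vT}. \tag{1}
$$

Expected budgets are appropriate because a search adds up the costs of many generations. Fixed budgets are also treated below. Our allocation problem is

$$
T^*(\kappa)=\inf\{T:\text{ the procedure has pressure }\kappa\}. \tag{2}
$$

## 3. Asymptotically Optimal Allocation Scheme

We first show why (2) is the relevant problem, and then solve it up to a factor $1-O(k^{-2})$. The theorems of Sections 3.1–3.3 assume a common variance.

### 3.1 Reduction to the Selection Pressure

Let $p_S(y,s)$ be the probability of selecting $S$, and let $h(y,s)=E[w]$. Suppose that $N_{\max}$ outputs of every design are drawn in advance. Then $p_S$, $h$, and the expected number of replications are expectations of bounded functions of a normal vector and an independent seed. Differentiating the normal density shows that they are smooth. Each derivative is bounded over $y\in\mathbb R^k$ and $s$ in a compact subset of $(0,\infty)^k$.

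Fix $s=\sigma\mathbf 1$. Unobserved outputs have conditional mean $c$ under $E_0$, so differentiation gives

$$D_yh(0)=-E_0[wZ^\top]/\sigma^2 .$$

By symmetry, $p_S(\eta\mathbf 1)=\binom km^{-1}$ for every real $\eta$. The gradient of $p_S$ at $0$ is therefore orthogonal to $\mathbf 1$. It is also constant on $S$ and on its complement, so it is a multiple of $w_S$, with the same multiplier for all $S$. Since

$$
h=\sum_Sp_Sw_S,\qquad \binom km^{-1}\sum_Sw_Sw_S^\top=\frac{v}{k-1}\Pi, \tag{3}
$$

taking traces identifies the multiplier and gives $D_yh(0)=-\kappa\Pi$. On the segment from $y-\Pi y$ to $y$, the gradient of $p_S$ is within $O(|y|)$ of its value at $0$. Integrating along this segment,

$$
p_S(y)=\binom km^{-1}\Big(1-\frac{(k-1)\kappa}{v}\langle w_S,y\rangle\Big)+O(|\Pi y|\,|y|). \tag{4}
$$

Thus $\kappa$ determines the whole law of the elite set to first order. In particular, it determines the first-order improvement in $P\{\mathrm{CS}\}$ and in expected opportunity cost over a random choice.

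An *elite-driven search* is any randomized algorithm, on any domain, that chooses each population and its final answer from the earlier populations and elite sets. Suppose the objective $J$ has range at most $\delta$ and $|J-c|\le\delta'$ everywhere.

If two procedures have the same pressure, (4) shows that their probabilities for each $S$ differ by $O(\delta\delta')$ on every population. For small $\delta'$, these probabilities are at least $\frac12\binom km^{-1}$. The chi-square divergence, and hence the Kullback–Leibler divergence, is then $O(\delta^2\delta'^2)$ per generation. The chain rule and Pinsker's inequality give the following result.

**Theorem 1.** *Let two procedures have the same pressure at the common variance $\sigma^2$. There are constants $C,\delta_0>0$, depending only on the procedures and $\sigma$, with the following property. If $\sup J-\inf J\le\delta$ and $\sup|J-c|\le\delta'\le\delta_0$, then for every elite-driven search and every number $G$ of generations, the two laws of the populations, elite sets, and final answer are within total variation distance*
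$$C\delta\delta'\sqrt G .$$
*A procedure with budget $T$ uses $G(T+O(\delta'))$ replications in expectation.*

The same computation shows that a run is within $O(\delta\sqrt G)$ of one with uniformly random elite sets. A search therefore needs on the order of $\delta^{-2}$ generations to respond to the objective at all. On that scale the bound in Theorem 1 is $O(\delta')$, so a pilot estimate with small error suffices for $c$. If $\delta'=O(\delta)$, the two runs remain indistinguishable for $G=o(\delta^{-4})$.

### 3.2 A Lower Bound on the Budget

Under $E_0$, a replication of design $i$ adds a centered increment of variance $\sigma^2$ to $Z_i$ alone. Each column of $\Pi$ has squared length $1-1/k$, so

$$
E_0|\Pi Z|^2=(1-1/k)\sigma^2T. \tag{5}
$$

Because $|w|^2=v$ and $\langle w,\Pi Z\rangle=\langle w,Z\rangle$,

$$\min_{x\in\mathbb R}E_0|\Pi Z-xw|^2=E_0|\Pi Z|^2-(E_0\langle w,Z\rangle)^2/v .$$

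Dividing by (5) and using (1), we obtain the bound.

**Theorem 2.** *Every procedure with $T>0$ satisfies*
$$
1-\mathrm{eff}=\min_{x\in\mathbb R}\frac{E_0|\Pi Z-xw|^2}{E_0|\Pi Z|^2}. \tag{6}
$$
*Hence $\mathrm{eff}\le1$ and $T^*(\kappa)\ge k(k-1)\sigma^2\kappa^2/v$.*

Equation (6) says what an efficient procedure must do. It must bring exactly $m$ totals to one level and all the others to a second level, with a nearly deterministic distance between the levels.

### 3.3 Sequential Allocation Scheme

Write $Z_{(1)}\ge\dots\ge Z_{(k)}$ for the ordered totals. The following running-total rule has a gap parameter $a>0$.

**RT-m Allocation Procedure**

```
INITIALIZE   Z_i ← 0 for all i.
LOOP         WHILE Z_(m) − Z_(m+1) < a and fewer than N_max steps are done:
  ALLOCATE     Choose i uniformly among the designs with Z_i = Z_(m).
  SIMULATE     Obtain one output X of design i.
  UPDATE       Z_i ← Z_i + c − X.
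END OF LOOP
SELECT       The m largest totals, breaking ties at random.
```

Setting $a=\infty$ and $N_{\max}=T$ gives a fixed-budget version. Since $Z_i=-N_i\delta_i$, the rule roughly equalizes $N_i|\delta_i|$ within each of the two groups. OCBA-m instead equalizes $N_i\delta_i^2$.

We scale to $\sigma=1$ and work under $E_0$. For use in Section 3.4, we allow the increments $\xi_1,\xi_2,\ldots$ to be either standard normal or fair signs. First take $a<\infty$ and remove the cap. Let $\tau$ be the stopping time, $T=E\tau$, and

$$n=T/k,\qquad \psi(n)=\frac{1+\log(1+n)}{n}.$$

**The two levels.** Let $L_t=Z_{(m+1)}(t)$ and $U_t=Z_{(m-1)}(t)$ after $t$ steps, with $U_t=\infty$ if $m=1$. Only the $m$-th total moves, so $L_t$ is nonincreasing and $U_t$ is nondecreasing. An upward step leaves $L_t$ unchanged. From any state, $m\lceil a\rceil$ consecutive increments of at least 1 force a stop. Thus $\tau$ has a geometric tail, which justifies (5), (6), and the optional stopping below.

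Let $o_i(t)$ be the absolute value of the latest increment of design $i$, or 0 if it has had none. Put

$$\Omega^2=\max_{t\le\tau}\sum_io_i(t)^2,\qquad \omega=\|\Omega\|_2 .$$

For every $x\ge0$ we have $\Omega^2\le kx+\sum_{t\le\tau}(\xi_t^2-x)^+$. For normal increments, $E(\xi^2-x)^+\le2e^{-x/2}$. Wald's identity with $x=2\log(1+n)$ gives

$$
\omega^2\le2T\psi(n). \tag{7}
$$

For signs, (7) follows from $\Omega^2\le k$.

Every step starts between the two current levels, and the interval between them only grows. Hence, for $t\ge1$ and all $i$,

$$
L_{t-1}-o_i(t)\le Z_i(t)\le U_{t-1}+o_i(t). \tag{8}
$$

Applying the left inequality to the $k-m$ lowest totals gives

$$
L_{t-1}-L_t\le\Omega/\sqrt{k-m}. \tag{9}
$$

**The final configuration.** Let $\nu$ be the first time that $U_t-L_t\ge a$, so that $\nu\le\tau$. Set $L_{-1}=0$. A step starting at a time $t<\nu$ starts at or below $U_{\nu-1}<L_{\nu-1}+a$. A step starting at a time $t\ge\nu$ starts below $L_t+a\le L_{\nu-1}+a$. The initial value 0 obeys the same bound. Therefore

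$$
\begin{aligned}
L_\tau+a&\le Z_i(\tau)\le L_{\nu-1}+a+o_i(\tau) &&(i\in S),\\
L_\tau-o_i(\tau)&\le Z_i(\tau)\le L_\tau &&(i\notin S).
\end{aligned}
$$

By (9) and $m\le k-m$, the residual $R=Z(\tau)-L_\tau\mathbf 1-a\mathbf 1_S$ satisfies

$$
|R|\le2\Omega+\sqrt m\,(L_\nu-L_\tau). \tag{10}
$$

**The last descent.** Let $B$ consist of the $q=k-m+1$ designs outside the top $m-1$ at time $\nu$. For $\nu\le t<\tau$, the simulated total is below $L_t+a\le U_\nu$. Only designs in $B$ are therefore simulated, and $L_t$ is the second largest total in $B$ for $\nu\le t\le\tau$.

Let $\ell_t=\max_{i\in B}Z_i(t)-L_t\ge0$. On $\{\tau>\nu\}$,

$$
a\le\ell_\tau\le a+\Omega. \tag{11}
$$

Indeed, $\ell_{\tau-1}<a$. An upward last step adds at most $\Omega$ to the maximum and leaves $L$ unchanged. A downward last step does not raise the maximum, and it lowers $L$ by at most $\Omega$ by (9).

Let $\Pi_B$ denote centering within $B$. By (8) and (11),

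$$|\Pi_BZ(\tau)|\le a\sqrt{1-1/q}+\sqrt2\,\Omega\quad\text{on }\{\tau>\nu\}.$$

After time $\nu$, the process $|\Pi_BZ(t)|^2-(1-1/q)t$ is a martingale. Consequently

$$(1-1/q)E(\tau-\nu)\le E\big[|\Pi_BZ(\tau)|^2;\tau>\nu\big],$$

and since $q\ge2$,

$$
\sqrt{E(\tau-\nu)}\le a+2\omega. \tag{12}
$$

The sum $M_t=\sum_{i\in B}Z_i(t)$ is also a martingale after $\nu$. By (8), it equals $qL_t+\ell_t$ minus a quantity in $[0,\sqrt q\,\Omega]$. Together with (11), this gives

$$
0\le q(L_\nu-L_\tau)\le|M_\nu-M_\tau+a|+2\sqrt q\,\Omega ,
$$

which also holds trivially when $\tau=\nu$. By optional stopping and (12),

$$\|M_\nu-M_\tau+a\|_2=\sqrt{a^2+E(\tau-\nu)}\le\sqrt2\,a+2\omega .$$

Substituting in (10) and using $m\le q$,

$$
\|R\|_2\le\frac{\sqrt{2m}}{q}\,a+6\omega. \tag{13}
$$

At stopping, $\langle w,Z\rangle\ge va$. With (5), this gives $\|\Pi Z\|_2\ge\max\{a\sqrt v,\sqrt{T/2}\}$. Taking $x=a$ in (6) and using (7) and (13),

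$$
\sqrt{1-\mathrm{eff}}\le\sqrt{\varepsilon_{k,m}}+12\sqrt{\psi(n)},\qquad
\varepsilon_{k,m}=\frac{2k}{(k-m)(k-m+1)^2}\le\frac{16}{k^2}. \tag{14}
$$

**Restoring the cap.** The sample path does not depend on $a$, and $\tau$ increases with $a$. By dominated convergence, the capped budget and pressure converge to the uncapped ones as $N_{\max}\to\infty$, uniformly for $a$ in compact subsets of $(0,\infty)$.

For normal increments and any given $a>0$, the gap almost surely never equals $a$. The pressure is thus continuous in $a$, with or without a cap. The uncapped pressure is at least $va/(k-1)$, so all sufficiently large pressures are attained.

**A fixed budget.** Now run exactly $T$ normal steps, and define $\Omega$ over these steps. Then (7) and (8) still hold, and also $\omega^2\le T$. Suppose $m\ge8$, so that $v\ge m/2\ge4$. Put $g=U_T-L_T$. By (8),

$$Z(T)=L_T\mathbf 1+g\mathbf 1_S+R',\qquad |R'|\le\Omega+g .$$

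Hence $g\sqrt v\le|\Pi Z(T)|+\Omega+g$, which implies $Eg^2\le16T/v$.

When design $i$ is simulated, the martingale $|\Pi Z(t)|^2-(1-1/k)t$ changes by

$$2(\Pi Z)_i\,\xi+(1-1/k)(\xi^2-1).$$

By (8), the simulated coordinate satisfies $|(\Pi Z)_i|\le g+\Omega/\sqrt k$. Writing $x_0^2=(1-1/k)T$, we obtain

$$
E\big(|\Pi Z(T)|-x_0\big)^2\le\frac{E\big(|\Pi Z(T)|^2-x_0^2\big)^2}{x_0^2}\le C\Big(\frac Tm+1\Big)
$$

for an absolute constant $C$. Finally,

$$\big|\Pi Z(T)-x_0w/\sqrt v\big|\le2|R'|+\big||\Pi Z(T)|-x_0\big| .$$

Equations (6) and (7) now bound $1-\mathrm{eff}$ by a constant times $1/m+\psi(n)$. Such a bound is trivial for $m<8$. We have proved the following result.

**Theorem 3.** *Let the outputs be normal with a common variance.*

*(a) For every $a>0$ and every sufficiently large cap, RT-m satisfies*
$$\sqrt{1-\mathrm{eff}}\le\sqrt{\varepsilon_{k,m}}+13\sqrt{\psi(T/k)} .$$
*Every sufficiently large pressure is attained by such a procedure. Consequently, as $\kappa\to\infty$,*
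$$1-\varepsilon_{k,m}-o(1)\le\frac{k(k-1)\sigma^2\kappa^2}{v\,T^*(\kappa)}\le1 .$$

*(b) With a fixed budget $T$, RT-m satisfies $1-\mathrm{eff}\le C\big(1/m+\psi(T/k)\big)$ for an absolute constant $C$.*

### 3.4 Unequal and Unknown Variances

Call a procedure *variance-neutral* if $S$ is uniformly distributed whenever $y=0$, whatever the variances. Equal allocation lacks this property when $m<k/2$, because a design with a very large variance is selected with probability close to $1/2$.

To make RT-m neutral, replace each step by a *block*. Simulate the chosen design until the sum $V$ of its new values $c-X$ leaves $(-b,b)$, or until a block cap is reached. Add only the sign of $V$ to the total used by the rule. When $y=0$, the signs are independent and fair for any variances, so $S$ is uniform.

Under $E_0$, the sign of a block is independent of its length and of $|V|$, and the rule uses only the signs. Thus $E_0\langle w,Z\rangle$ is $E|V|$ times its value for the sign process, and it is positive. The budget is $EV^2/\sigma^2$ times the expected number of blocks. It follows that

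$$\mathrm{eff}=\mathrm{eff}_{\rm signs}\cdot\frac{(E|V|)^2}{EV^2}.$$

The first factor is controlled by (14). Without a block cap, $b\le|V|\le b+o$, where $o$ is the size of the last increment. The argument for (7), applied to one design, gives

$$Eo^2\le2\sigma^2\big(1+\log(1+EV^2/\sigma^2)\big).$$

Since $EV^2\ge b^2$, the second factor tends to 1 as $b/\sigma\to\infty$. Both caps can be restored by dominated convergence, as before.

**Theorem 4.** *For every $\varepsilon>0$ and compact interval $I\subset(0,\infty)$, a block version of RT-m is variance-neutral and has positive pressure and $\mathrm{eff}\ge1-\varepsilon_{k,m}-\varepsilon$ at every $\sigma\in I$.*

### 3.5 Determination of c and Performance of the Complete Search

We now fix the noise level and let the search determine $c$. Let $\mathcal X\subset\mathbb R^d$ be compact and convex, and let $\mathcal X'$ be the set of points within distance 1 of it. An output at $x\in\mathcal X'$ is $N(J(x),\sigma^2(x))$. Assume that $J$ and $\sigma>0$ are $C^3$ on a neighborhood of $\mathcal X'$, that $J$ is strongly convex on $\mathcal X'$, and that its minimizer $x^*$ is interior to $\mathcal X$.

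For a local minimax comparison, consider the objectives $J_\theta(x)=J(x)-\langle\theta,x-x^*\rangle$. If an algorithm takes replications at $x_1,x_2,\ldots$ and returns $\hat x\in\mathcal X$, define its error and its exploration by

$$
\mathrm{Err}_\theta=E_\theta|\nabla J_\theta(\hat x)|^2,\qquad
W_\theta=E_\theta\sum_j\frac{|x_j-x^*|^2}{\sigma^2(x_j)} .
$$

At a given sampling distance and noise level, $W_\theta$ is proportional to the number of replications.

**A bound for all algorithms.** Consider any algorithm with a bounded number of replications. We use the van Trees argument (Gill and Levit 1995). Give $\theta$ a smooth density $\pi$ supported in $\{|\theta|\le\theta_0\}$ with $E|\nabla\log\pi|^2=C_d/\theta_0^2$, obtained by rescaling a fixed density. The joint score is

$$
\Sigma=\nabla\log\pi(\theta)-\sum_j\frac{(x_j-x^*)(X_j-J_\theta(x_j))}{\sigma^2(x_j)} .
$$

Its terms are orthogonal, so $E|\Sigma|^2=C_d/\theta_0^2+EW_\theta$. Integration by parts gives $E\langle\nabla J(\hat x)-\theta,\Sigma\rangle=d$. Since $\nabla J(\hat x)-\theta=\nabla J_\theta(\hat x)$, the Cauchy–Schwarz inequality yields

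$$
\sup_{|\theta|\le\theta_0}\mathrm{Err}_\theta\cdot\Big(\sup_{|\theta|\le\theta_0}W_\theta+\frac{C_d}{\theta_0^2}\Big)\ge d^2 . \tag{15}
$$

**The search.** Let $k$ be even, $0<r\le1$, and $1/6<\gamma<1/4$. Put $r_t=rt^{-\gamma}$ and $\alpha_t=t^{-1/2}$. Start from any $\mu_1\in\mathcal X$ and $c_1\in\mathbb R$.

In generation $t$, draw $k/2$ independent uniform unit vectors and adjoin their negatives, giving $u_1,\ldots,u_k$. Apply a fixed procedure, with constant $c_t$, to the candidates $x_{t,i}=\mu_t+r_tu_i$. Let $S_t$ be the elite set and $X_t$ the first output observed. Update

$$
\mu_{t+1}=\mathrm{proj}_{\mathcal X}\Big[(1-\alpha_t)\mu_t+\frac{\alpha_t}{m}\sum_{i\in S_t}x_{t,i}\Big],\qquad
c_{t+1}=(1-\alpha_t)c_t+\alpha_tX_t . \tag{16}
$$

After $G$ generations, return $\hat x=Q^{-1}\sum_{t\le G}r_t^2\mu_t$, where $Q=\sum_{t\le G}r_t^2\asymp G^{1-2\gamma}$. We impose the following condition.

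**(A)** The procedure always takes at least one replication and has positive pressure at every value of $\sigma(\cdot)$. Either $\sigma(\cdot)$ is constant or the procedure is variance-neutral.

All estimates below are uniform over small $\theta$. Let $x_\theta=x^*+O(|\theta|)$ minimize $J_\theta$, and put

$$D_t=\mu_t-x_\theta,\qquad \eta_t=J_\theta(\mu_t)-c_t,\qquad Y_t=\sum_{i\in S_t}u_i=\sum_iw_iu_i .$$

**The drift.** By symmetry and $\mathbf 1^\top h=0$, the derivatives of $h$ in $y$ and in $s$ at $(\eta\mathbf 1,\sigma\mathbf 1)$ have the forms $-\kappa(\eta,\sigma)\Pi$ and $-\zeta(\eta,\sigma)\Pi$. Here $\kappa(0,\sigma)$ is the pressure, and neutrality implies $\zeta(0,\sigma)=0$.

Condition on the past and the directions. The mean of $Y_t$ is an odd function of the radius, because reversing the radius exchanges the candidates in each pair. Its third derivative is bounded by Section 3.1. Expanding in the radius and using $Eu_iu_i^\top=I/d$,

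$$
Y_t=-\frac{kr_t}{d}\,g_t+\epsilon_t,
$$

where $\epsilon_t$ is a bounded martingale difference and

$$
g_t=\kappa(\eta_t,\sigma(\mu_t))\nabla J_\theta(\mu_t)+\zeta(\eta_t,\sigma(\mu_t))\nabla\sigma(\mu_t)+O(r_t^2).
$$

By (A), the second term vanishes at $\eta_t=0$. Let $\kappa_\theta=\kappa(0,\sigma(x_\theta))$ and $H=\nabla^2J(x_\theta)$. For a bounded deterministic vector $z$, Taylor's theorem gives

$$
g_t=\kappa(0,\sigma(\mu_t))\nabla J_\theta(\mu_t)+O(|\eta_t|+r_t^2), \tag{17}
$$

$$
g_t=\kappa_\theta HD_t+\eta_tz+O(|D_t|^2+\eta_t^2+r_t^2). \tag{18}
$$

Set $a_t=k\alpha_tr_t^2/(md)$, and let $p_t$ be the correction made by the projection. Then (16) becomes

$$
D_{t+1}=D_t-a_tg_t+\frac{\alpha_tr_t}{m}\epsilon_t+p_t,\qquad
\eta_{t+1}=(1-\alpha_t)\eta_t+\alpha_t\xi_t+\alpha_tb_t . \tag{19}
$$

Here $-\xi_t$ is the noise in $X_t$. Since $|\mu_{t+1}-\mu_t|\le\alpha_tr_t$ and $|\nabla J_\theta(\mu_t)|\le C|D_t|$, we have $|b_t|\le Cr_t(|D_t|+r_t)$.

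**Moment bounds.** We use the following elementary estimate. Suppose an adapted sequence with $\|V_1\|_6<\infty$ satisfies

$$|V_{t+1}|\le|V_t-\beta_tf_t+\beta_tB_t+s_t\chi_t|,$$

under these conditions:

- $\beta_t\asymp t^{-p}$ with $0<p<1$, and $\beta_t,s_t$ are deterministic;
- $f_t$ is determined by the past, $|f_t|\le C|V_t|$, and $\langle f_t,V_t\rangle\ge\lambda|V_t|^2$ for some $\lambda>0$;
- $\chi_t$ is a martingale difference with bounded conditional sixth moment;
- $\|B_t\|_6+s_t/\sqrt{\beta_t}=O(t^{-u})$ for some $u>0$.

Then $\|V_t\|_6=O(t^{-u})$.

To see this, note that $|V_t-\beta_tf_t|^2\le(1-\lambda\beta_t)|V_t|^2$ for large $t$. By Taylor's theorem, the conditional expectation of $|x+s_t\chi_t|^6$ is at most $(|x|^2+Cs_t^2)^3$. The inequalities of Minkowski and Young now give

$$\|V_{t+1}\|_6^2\le(1-\lambda\beta_t/2)\|V_t\|_6^2+C\beta_tt^{-2u}.$$

The claim follows by induction, because $t\beta_t\to\infty$.

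In both recursions (19), $s_t/\sqrt{\beta_t}\asymp t^{-1/4}$, and projection cannot increase the distance to $x_\theta$. Applying the estimate to $\eta_t$, and then to $D_t$ through (17), bounds both norms by $O(r_t)$. This gives $\|b_t\|_6=O(r_t^2)=O(t^{-1/4})$. A second application to each sequence yields

$$
\|\eta_t\|_6+\|D_t\|_6=O(t^{-1/4}). \tag{20}
$$

For large $t$, the projection acts only if $|D_t|$ exceeds a positive constant. Hence $|p_t|\le C\alpha_tr_t|D_t|^3$ and $\|p_t\|_2=O(\alpha_tr_tt^{-3/4})$.

**Averaging.** Rearranging (19) and summing over $t\le G$,

$$
\sum r_t^2g_t=\frac dk\sum r_t\epsilon_t+\frac{md}{k}\sum\sqrt t\,(D_t-D_{t+1}+p_t),
$$

$$
\sum r_t^2\eta_t=\sum r_t^2\sqrt t\,(\eta_t-\eta_{t+1})+\sum r_t^2\xi_t+\sum r_t^2b_t .
$$

We bound the terms in $L^2$.

- The two sums of differences are $O(G^{1/4})$, by summation by parts and (20). So is the sum involving $p_t$.
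- The martingale $\sum r_t^2\xi_t$ is $O(G^{1/2-2\gamma})$.
- The sum $\sum r_t^2b_t$ and the weighted sum of the remainders in (18) are $O(G^{1-4\gamma})$.

All are $o(\sqrt Q)$, because $1/6<\gamma<1/4$. Therefore

$$
Q\,\kappa_\theta H(\hat x-x_\theta)=\frac dk\sum_{t\le G}r_t\epsilon_t+o_{L^2}(\sqrt Q).
$$

Given the past and the directions, the law of $S_t$ is within $O(r_t)$ of uniform. By (3) and $\sum_iu_i=0$, it follows that $E|\epsilon_t|^2\to vk/(k-1)$. By (20), $\|\hat x-x_\theta\|_4^2=O(G^{-1/2})=o(Q^{-1/2})$, so $H(\hat x-x_\theta)$ may be replaced by $\nabla J_\theta(\hat x)$. We conclude that

$$
\mathrm{Err}_\theta\sim\frac{d^2v}{k(k-1)\kappa_\theta^2\,Q}.
$$

Now let $|\theta|\le G^{-1/4}$. Each candidate in generation $t\le G$ is at distance $r_t+O(|D_t|+t^{-1/4})$ from $x^*$, and $t^{-1/4}=o(r_t)$. The number of replications per generation is bounded, and its mean tends to the budget $T$ at $\sigma(x^*)$. Hence $W_\theta\sim QT/\sigma^2(x^*)$. Multiplying the two expressions and using (1) gives our main result on the complete search.

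**Theorem 5.** *Assume the smoothness and convexity conditions of this subsection.*

*(a) Every algorithm with a bounded number of replications satisfies (15).*

*(b) Under (A), as $G\to\infty$ and uniformly over $|\theta|\le G^{-1/4}$, the search (16) satisfies*
$$
W_\theta\asymp G^{1-2\gamma},\qquad \mathrm{Err}_\theta\cdot W_\theta\longrightarrow\frac{d^2}{\mathrm{eff}},
$$
*where the efficiency is evaluated at $\sigma(x^*)$.*

*(c) For every $\varepsilon>0$, a block version of RT-m, chosen using only bounds on $\sigma(\cdot)$, satisfies (A) with $\mathrm{eff}\ge1-\varepsilon_{k,m}-\varepsilon$.*

For $\theta_0=G^{-1/4}$, the term $C_d/\theta_0^2$ in (15) is $o(W_\theta)$. Parts (a) and (b) therefore differ by exactly the factor $\mathrm{eff}$. Part (a) includes algorithms that fit models to the raw outputs, and searches whose budgets grow fast enough to drive $P\{\mathrm{CS}\}$ to 1.

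## 4. Comparison with Other Allocation Procedures

Throughout this section the variance is common. We scale it to 1 when computing efficiencies.

### 4.1 Efficiencies of the Standard Procedures

**Equal Allocation.** Give each design $n$ replications and select the $m$ smallest sample means. Let $s_{k,m}$ be the expected sum of the $m$ largest of $k$ independent standard normal variables. Then $E_0\langle w,Z\rangle=\sqrt n\,s_{k,m}$, so for every $n$,

$$
\mathrm{eff}_{\rm EQ}=\frac{s_{k,m}^2}{(k-1)v}.
$$

If $k\to\infty$ and $m/k\to\rho>0$, the law of large numbers gives $s_{k,m}/k\to\phi(\Phi^{-1}(\rho))$. Hence

$$\mathrm{eff}_{\rm EQ}\to e(\rho):=\frac{\phi(\Phi^{-1}(\rho))^2}{\rho(1-\rho)} .$$

**OCBA-m.** This procedure begins with $n_0\ge2$ replications per design. Each iteration measures $\delta_i$ from the midpoint of the $m$-th and $(m+1)$-th sample means. It divides the current nominal budget, at most $nk$, in proportion to $\hat\sigma_i^2/\delta_i^2$, and brings each design up to its share, rounded up. At least $nk$ replications have been used when it stops.

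Fix $n>n_0$ and let $k\to\infty$ with $m/k\to\rho>0$. Suppose the number of iterations stays bounded, as it does when the budget increment is proportional to $k$. We claim that, under $E_0$, only $o_P(k)$ designs receive further replications.

Suppose this holds before some iteration. The empirical law of the sample means and variances then converges to the law of a first-stage pair, and the midpoint converges to the $\rho$-quantile of a first-stage mean. A normal density is positive at that quantile, so the integral of the inverse squared distance from it diverges. Comparison with the bounded continuous functions $\min\{K,\hat\sigma^2/(\delta^2+1/K)\}$, for large $K$, shows that

$$\Lambda=\frac1k\sum_j\hat\sigma_j^2/\delta_j^2\to\infty\quad\text{in probability}.$$

A design receives its first extra replication only if $\delta_i^2<n\hat\sigma_i^2/(n_0\Lambda)$. The fraction of such designs is $o_P(1)$, which proves the claim by induction.

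Let $w^0$ and $Z^0$ refer to selection after the first stage. Both $w-w^0$ and $Z-Z^0$ have $o_P(k)$ nonzero coordinates. Also, $E_0|Z^0|^2$ and $E_0|Z-Z^0|^2$ are $O(k)$. The Cauchy–Schwarz inequality gives

$$E_0\langle w,Z\rangle=E_0\langle w^0,Z^0\rangle+o(k).$$

**Proposition 1.** *In this limit, the pressure of OCBA-m is asymptotic to that of its first stage alone, and $\limsup\mathrm{eff}\le(n_0/n)\,e(\rho)$.*

### 4.2 The Largest Possible Gain

Define the gain over equal allocation as the ratio of budgets at equal pressure in Theorem 1, or the ratio of limiting error–exploration products in Theorem 5. Theorems 2, 3, and 5 give the following conclusion.

**Corollary 1.** *In either setting, the supremum of the gain over all procedures and budgets lies between $(1-\varepsilon_{k,m})/\mathrm{eff}_{\rm EQ}$ and $1/\mathrm{eff}_{\rm EQ}$. It tends to $1/e(\rho)$ as $k\to\infty$ with $m/k\to\rho>0$.*

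The table evaluates these formulas, with rounding.

| Problem size | Equal Allocation efficiency | RT-m efficiency, large budget | Largest gain |
|---|---|---|---|
| $k=10,\ m=3$ | 0.54 | at least 0.955 | 1.77 to 1.85 |
| $k=50,\ m=5$ | 0.33 | at least 0.998 | 3.03 |
| $k\to\infty,\ \rho=0.5$ | 0.64 | 1 | 1.57 |
| $k\to\infty,\ \rho=0.1$ | 0.34 | 1 | 2.92 |
| $k\to\infty,\ \rho=0.01$ | 0.072 | 1 | 13.9 |

The first two rows have the sizes of Examples 1 and 5 of Chen, He, and Fu, where OCBA-m saves factors of about 2.4 and 6.7 in reaching $P\{\mathrm{CS}\}=0.95$. Those savings concern one accurate selection. They exceed what any allocation can gain in the two settings studied here.

The same ceiling holds at every noise level for a classical one-generation measure of progress (cf. Arnold 2002). Let the means be independent $N(c,\varsigma^2)$, as they are for a linear objective with normally sampled candidates. The selection differential is $I=-E\langle w,J\rangle/m$.

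Let $\hat J$ be the vector of posterior means. Each replication moves one coordinate of $\hat J$ by a martingale increment of variance at most $\beta=\varsigma^4/(\varsigma^2+\sigma^2)$. As in (5),

$$
m^2I^2=\big(E\langle w,\Pi\hat J\rangle\big)^2\le v(1-1/k)\,\beta\,E\sum_iN_i .
$$

With one replication per design, $m^2I^2=\beta s_{k,m}^2$ and $\sum_iN_i=k$. Comparing the two expressions proves our last result.

**Proposition 2.** *For a normal population of means, at any noise level and budget, no procedure's squared selection differential per expected replication exceeds $1/\mathrm{eff}_{\rm EQ}$ times that of simulating each design once.*

## 5. Conclusions

For the searches considered here, the value of an allocation is the selection pressure it produces from its budget. Simulating the design with the $m$-th best running total nearly attains the limit on this quantity. A version of the rule makes a cross-entropy mean update nearly minimax in its trade-off between error and exploration, without estimating any variance. The same analysis determines the largest gain over equal allocation, and shows that OCBA-m can fall below equal allocation by an arbitrarily large factor.

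The results have several limits. The constants in Theorem 1 depend on the procedures, so larger budgets may require smaller differences among the means. Theorem 5 is asymptotic and prescribes the sampling radius. Proposition 1 does not cover OCBA-m with one replication per iteration. We do not claim that RT-m maximizes $P\{\mathrm{CS}\}$ for well-separated designs. The exact optimal efficiency at finite $k$, and an analogue of Theorem 5 with an adapted covariance, remain open.
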